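# On the Best Use of History in Prior-Guided Zeroth-Order Descent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior-guided random gradient-free (PRGF) descent moves along the projection of the gradient onto a few prior directions and a few random ones. With a prior taken from the optimization history, its known guarantee on smooth convex functions is $O(dLR^2/\epsilon)$ queries, the same as with no prior. We determine how far this can be improved. Using the last $k$ updates as priors gives no improvement for short windows, and no window length saves more than a factor $\tilde O(\sqrt d)$. In contrast, three priors computed from the whole history achieve $O(\hat LR^2/\epsilon+d\sqrt{LR^2/\epsilon})$ queries at any learning rate $1/\hat L\le1/L$, with nothing to tune. This is optimal among all greedy descent methods. With four queries per iteration, the resulting method asymptotically attains the worst-case error of full gradient descent, including its constant.

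## 1 Introduction

Zeroth-order (ZO) methods minimize a function on $\mathbb R^d$ from its values, usually by turning finite differences into directional derivatives. Random gradient-free (RGF) descent [6, 11] projects the gradient onto $q$ random directions, and its iteration bound is $d/q$ times that of gradient descent. PRGF [1, 7] adds chosen directions, called priors. Cheng, Wu and Zhu [1] analyzed it within a greedy descent framework. They proved that History-PRGF, whose prior is the previous update, retains the rate of optimally tuned RGF over a wide range of learning rates. They left the variant with the last $k$ updates [7] unanalyzed. For faster rates they turned to accelerated random search (ARS) [11] and introduced its prior-guided version, PARS.

Later work also obtains speedups from extrapolation [12] or from a separate source of good directions. Ryabchenko et al. [13] adapt to external hints. Ghosh et al. [5] reuse a periodically refreshed guidance vector, at a total cost comparable to that of RGF on unstructured objectives. To our knowledge, two questions remain: *is the rate of History-PRGF tight, even with several past updates?* and *how fast can greedy descent be when its priors come from its own history?*

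First, we give lower bounds. Two known results combine into a benchmark for the whole framework. We then prove that recent updates fall polynomially short of it. In particular, Theorems 3 and 4 of [1] have the right order.

Then, we construct cumulative priors that reach the benchmark. The table lists query complexities, with $N=LR^2/\epsilon$ and $\rho=\hat L/L$.

| Method | Queries | Source |
|---|---|---|
| History-PRGF, $\rho\le(d-1)/q$ | $O(dN)$ | [1] |
| Last $k$ updates, short window | $\Omega(dN)$ | Corollary 1 |
| Last $k$ updates, any $k,q$ | $\Omega(\sqrt d\,N/\log(dN))$ | Corollary 1 |
| One cumulative prior | $O(\rho N+d\sqrt{\rho N})$ | Theorem 3 |
| Three historical priors | $O(\rho N+d\sqrt N)$ | Theorem 3 |
| Any greedy descent method | $\Omega(\rho N+d\sqrt N)$ | Theorem 1 |
| ARS (not greedy) | $O(d\sqrt{\rho N})$ | [1, 11] |

Finally, we identify the exact asymptotic constant, and we treat strong convexity and external priors of unknown quality.

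Our priors are inspired by Nemirovski's method [9] and by SESOP [8], which search along the total displacement and a weighted sum of gradients. Those methods compute full gradients and minimize over a subspace at every iteration. Ours takes a single fixed-rate step. The orthogonality it needs holds because the random directions are sampled perpendicular to the priors.

## 2 Setups

**Assumptions on the problem class.** The objective $f$ is convex and $L$-smooth, with a minimizer $x^*$. Write $\delta_t=f(x_t)-f(x^*)$ and $\bar v=v/\|v\|$. Following [1], $R$ bounds $\|x-x^*\|$ on the sublevel set $\{x:f(x)\le f(x_0)\}$. Let $\mathcal P(L,R)$ be the class of such pairs $(f,x_0)$. We use the standard inequality [10, Theorem 2.1.5]

$$f(y)\ge f(x)+\nabla f(x)^\top(y-x)+\tfrac1{2L}\|\nabla f(y)-\nabla f(x)\|^2.\tag{1}$$

**Oracle and greedy descent.** A query returns one directional derivative. A *greedy descent method* [1, Algorithm 1] fixes $\hat L\ge L$ and iterates

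$$x_{t+1}=x_t-g_t/\hat L,\qquad g_t=(\nabla f(x_t)^\top v_t)\,v_t,\qquad\|v_t\|=1.$$

It may choose $v_t$ in any way, and it spends at least one query per iteration. Smoothness gives

$$\delta_t-\delta_{t+1}\ge\frac{1-(1-L/\hat L)^2}{2L}\|g_t\|^2\ge\frac{\|g_t\|^2}{2\hat L}.\tag{2}$$

Thus $\delta_t$ never increases, and $\|x_t-x^*\|\le R$.

**PRGF.** The priors span a subspace $B_t$ determined by the history, and $\mathbb E_t$ denotes expectation given that history. Sample a uniformly random $q$-dimensional subspace $U_t$ of $B_t^\perp$. Let $b_t$ and $h_t$ be the projections of $\nabla f(x_t)$ onto $B_t$ and $U_t$, and set $g_t=b_t+h_t$. With $k$ priors, an iteration costs $k+q$ queries.

Both our lower and upper bounds use the following pathwise relative of [1, Lemma 3].

**Lemma 1** (Proof in Appendix A). *Let $\Delta_t=\delta_t-\|b_t\|^2/(2L)$. Then $\Delta_t\ge\|\nabla f(x_t)-b_t\|^2/(2L)$. If $g_t\in B_{t+1}$, then*

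$$\|b_{t+1}\|\ge(1-L/\hat L)\|g_t\|,\qquad\Delta_{t+1}\le\Delta_t-\frac{\|h_t\|^2}{2L}.$$

## 3 Lower bounds for greedy descent and the PRGF algorithm

### 3.1 The greedy descent framework and a general bound

Greedy descent is limited by the length of its steps and by the information it gathers. The first limit follows from the Huber example of Drori and Teboulle [4], and the second from a theorem of Dorn et al. [3].

**Theorem 1** (Any greedy method; proof in Appendix B.1).

*(i) For every $T$, there is an instance in $\mathcal P(L,R)$ on which every choice of directions gives*

$$\delta_T\ge\frac{\hat LR^2}{4T+2\hat L/L}.$$

*On $f(x)=\frac\tau2\|x\|^2$ with $0<\tau\le L$, every choice gives $\delta_T\ge(1-\tau/\hat L)^{2T}\delta_0$.*

*(ii) Let $\epsilon\le LR^2/1728$. A greedy method with expected error at most $\epsilon$ on all of $\mathcal P(L,R)$ needs a budget of $\Omega\big(\hat LR^2/\epsilon+d\sqrt{LR^2/\epsilon}\big)$ queries.*

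### 3.2 Analysis of PRGF with recent updates as priors

**Example 1** (Window-PRGF). Let $B_0$ be a fixed subspace of dimension at most one. For $t\ge1$, let $B_t=\operatorname{span}\{g_j:\max(0,t-k)\le j<t\}$. The case $k=1$ is History-PRGF.

**Theorem 2** (Window-PRGF, smooth and strongly convex; proof in Appendix B.2). *There is an absolute constant $c>0$ with the following property. Suppose that an integer $\ell\ge1$ satisfies*

$$(k+q)(k+\hat L/L)\,\ell^2\le c\,d.\tag{3}$$

*Let $0<\tau\le L/1000$, let $e\perp B_0$ be a unit vector, and take*

$$f(x)=\frac L2\|x\|^2-\frac{L-\tau}2(e^\top x)^2,\qquad x_0=Re.$$

*Then, for every $T$,*

$$\sqrt{\mathbb E[\delta_T]/\delta_0}\ \ge\ \frac12\Big(1-15\frac qd\frac\tau L\Big)^T-3T2^{-\ell}.$$

*Sketch of the proof.* To outrun RGF, the prior subspace must align with the flat direction $e$. Each iteration adds about $q/d$ to the squared cosine between them. This alignment could accumulate, because each update inherits information from updates that have left the window. We show that every block of about $k+\hat L/L$ iterations resets the alignment to a small value with probability at least $1/2$. A potential function then bounds the progress along $e$.

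**Corollary 1** (Window-PRGF, smooth and convex; proof in Appendix B.3). *Let $N=LR^2/\epsilon\ge2\cdot10^5$ and $\ell=\lceil\log_2(dN)\rceil$. To guarantee $\mathbb E[\delta_T]\le\epsilon$ on $\mathcal P(L,R)$, Window-PRGF needs $\Omega(dN)$ queries if (3) holds. For all $k$, $q$ and $\hat L\ge L$, it needs $\Omega(\sqrt d\,N/\ell)$ queries.*

**Remark 1.** For $k=1$, condition (3) covers the learning-rate range $\hat L/L\le(d-1)/q$ of [1] up to a factor $O(\ell^2)$. In that range, Corollary 1 matches its Theorem 3. Theorem 2 matches the exponent of its Theorem 4 up to a constant, down to relative error of order $T^24^{-\ell}$.

## 4 Extension of the historical prior and the CPRGF algorithm

We now let the priors summarize the entire run, and call the result cumulative PRGF (CPRGF). In this section $\dim B_t=k$ for all $t$, with $k+q\le d$. Linearly dependent priors are padded with other directions. Define

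$$\omega=\frac{d-k}q\ge1,\qquad s_t=\sum_{i<t}(i+1)h_i.$$

**Example 2** (CPRGF-1). Use the single prior $p_t$ given by

$$p_0=0,\qquad p_{t+1}=p_t+(t+1)h_t-4\omega g_t.$$

An iteration has the same query cost as in History-PRGF.

**Example 3** (CPRGF-3). Use the three priors $g_{t-1}$, $x_t-x_0$ and $s_t$, with $B_0$ arbitrary. For $t\ge1$ these vectors lie in $B_{t-1}+U_{t-1}$. Any padding is taken from that subspace too.

**Lemma 2** (Proof in Appendix C.1). *Suppose that, for some $\Lambda>0$ and all $t$,*

$$\sum_{i\ge t}\mathbb E\|h_i\|^2\le2\Lambda\,\mathbb E[\delta_t]\qquad\text{and}\qquad s_t+4\omega\Lambda(x_t-x_0)\in B_t.\tag{4}$$

*Then, for all $T\ge1$,*

$$\mathbb E[\delta_T]\le\frac{2\hat LR^2}T+\frac{8\omega^2\Lambda R^2}{T^2}.\tag{5}$$

*Sketch of the proof.* The bias of $g_t$ is $-(\omega-1)\mathbb E_t[h_t]$. Since $h_t\perp B_t$, the second condition makes the weighted effect of this bias telescope. The remainder is a sum of squares, which the first condition controls. No lower bound on the quality of an individual prior is needed.

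**Theorem 3** (CPRGF, smooth and convex; proof in Appendix C.2). *For every $\hat L\ge L$, CPRGF-1 satisfies (5) with $\Lambda=\hat L$, and CPRGF-3 satisfies (5) with $\Lambda=L$.*

Taking $q=1$ and comparing with Theorem 1 gives the complexity of the framework.

**Corollary 2.** *For $d\ge4$, $\hat L\ge L$ and $\epsilon\le LR^2/1728$, the minimax query complexity of greedy descent on $\mathcal P(L,R)$ is*

$$\Theta\Big(\frac{\hat LR^2}\epsilon+d\sqrt{\frac{LR^2}\epsilon}\Big).$$

**Remark 2.** At $\hat L=L$ and $N=d^2$, CPRGF with $q=1$ uses $O(d^2)$ queries. History-PRGF with constant $q$ needs $\Omega(d^3)$, and every window needs $\tilde\Omega(d^{5/2})$.

**Remark 3.** For $T\le\omega^2L/\hat L$, CPRGF-3 has the rate of ARS tuned to the true $L$, although it knows only $\hat L$. The guarantees for ARS and History-PARS in [1] scale with $\hat L$ instead.

After this initial phase, the dimension disappears even from the leading constant.

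**Theorem 4** (CPRGF-3, exact constant; proof in Appendix C.3). *Let $T_*=1+\omega^2L/\hat L$. There is an absolute constant $C$ such that, for $T\ge T_*$,*

$$\mathbb E[\delta_T]\le\Big(1+C\,(T_*/T)^{1/3}\Big)\frac{\hat LR^2}{4T}.$$

By Theorem 1(i), no prior can improve the constant $1/4$, not even the true gradient.

**Theorem 5** (Two extensions; proof in Appendix C.2).

*(i) If $f$ is $\tau$-strongly convex, restart CPRGF-3 every $K=\lceil16\hat L/\tau+8\omega\sqrt{L/\tau}\rceil$ iterations. Then $\mathbb E[\delta_T]\le2^{-\lfloor T/K\rfloor}\delta_0$.*

*(ii) Add to the three priors an external prior whose squared cosine with $\nabla f(x_t)$ is always at least $D\in(0,1)$. Then (5) holds with $\Lambda=\min\{L,\frac{1-D}{\omega D}\hat L\}$. Moreover $\omega^2\Lambda\le2/\theta$, where*

$$\theta=\frac{D+\frac q{d-1}(1-D)}{\hat L\big(D+\frac{d-1}q(1-D)\big)}.$$

**Remark 4.** PARS has rate $O(R^2/(\theta T^2))$ with such a prior, but it must estimate the prior's quality and solve an implicit inequality for its parameter [1, Section 4]. Part (ii) recovers this rate with neither step, up to the term $\hat LR^2/T$ that no greedy method can avoid.

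## 5 Conclusion and discussion

The guarantee of History-PRGF is tight for that algorithm, but far from the best possible in its framework. With cumulative priors, the product of the dimension and the iteration count of gradient descent becomes a sum of two terms, and this sum is optimal.

Three limitations remain: 1) as in the greedy analysis of [1], we assume exact directional derivatives and use the sublevel-set radius, whereas ARS needs only $\|x_0-x^*\|$; 2) for long windows we do not determine the exact complexity; and 3) in the strongly convex case, Theorem 1(i) matches Theorem 5(i) only when $\hat L/\tau$ is the dominant term of $K$.

## A Supplemental materials for Section 2

**Proof of Lemma 1.** Inequality (1) with $x=x^*$ gives $\delta_t\ge\|\nabla f(x_t)\|^2/(2L)$. The first claim follows by Pythagoras. If $0\ne g_t\in B_{t+1}$, then

$$\|b_{t+1}\|\ge\nabla f(x_{t+1})^\top\bar g_t\ge\|g_t\|-L\|x_{t+1}-x_t\|=(1-L/\hat L)\|g_t\|.$$

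The resulting bound is trivial for $g_t=0$. Together with (2), it gives

$$\Delta_{t+1}\le\delta_t-\frac{\|g_t\|^2}{2L}=\Delta_t-\frac{\|h_t\|^2}{2L}.\qquad\square$$

## B Supplemental materials for Section 3

### B.1 Proof of Theorem 1

(i) Let $f(x)=\frac L2\|x\|^2$ for $\|x\|\le\gamma/L$, and $f(x)=\gamma\|x\|-\gamma^2/(2L)$ otherwise. Take $\|x_0\|=R$. This instance is in $\mathcal P(L,R)$, every step has length at most $\gamma/\hat L$, and $f(x)\ge\gamma\|x\|-\gamma^2/(2L)$ everywhere. Hence, after at most $T$ steps, the error is at least

$$\gamma R-\gamma^2\Big(\frac T{\hat L}+\frac1{2L}\Big).$$

Maximizing over $\gamma$ proves the first bound. For $f=\frac\tau2\|x\|^2$, use $\|x_{t+1}\|\ge(1-\tau/\hat L)\|x_t\|$.

(ii) By (i), the budget is at least $\hat LR^2/(8\epsilon)$. We also use [3, Theorem 2.1]:

> Let $0<\epsilon'\le L'r^2/32$. Suppose a randomized algorithm returns an $\epsilon'$-minimizer with probability at least $2/3$ for every $L'$-smooth convex quadratic having a minimizer of norm at most $r$. Then its budget is at least $\frac d{4096}\min\{d,\sqrt{L'r^2/\epsilon'}\}$ exact function values.

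Take $L'=L/2$, $r=R/3$ and $\epsilon'=3\epsilon$. Given such a quadratic $\phi$, put

$$f(x)=\phi(x)+\tfrac{L'}2(\|x\|-r)_+^2,\qquad x_0=0.$$

Then $f$ is convex and $L$-smooth, $f\ge\phi$, and $\min f=\min\phi$. Since $\delta_0\le L'r^2/2$, the initial sublevel set lies in the ball of radius $2r$. Thus $(f,0)\in\mathcal P(L,R)$.

A directional derivative of $f$ can be computed from two values of $\phi$, because $2\nabla\phi(x)^\top v=\phi(x+v)-\phi(x-v)$. By Markov's inequality and the quoted theorem, the budget is $\Omega(d\min\{d,\sqrt N\})$, where $N=LR^2/\epsilon$. If $\sqrt N>d$, the bound from (i) is already $\Omega(d\sqrt N)$. $\square$

### B.2 Proof of Theorem 2

Rescale so that $L=1$, and put $\eta=1/\hat L\le1$. All constants in $O(\cdot)$ are absolute, and $c$ is taken small enough for each use below. Define

$$G_t=\|\nabla f(x_t)\|,\quad\Gamma_t=\|\nabla f(x_t)-b_t\|,\quad C_t=\frac{\|g_t\|^2}{G_t^2},\quad D_t=\frac{\|b_t\|^2}{G_t^2},$$

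$$a_t=e^\top g_t,\quad w_t=P_{B_t}e,\quad\chi_t=\|w_t\|^2,\quad\zeta_t=\|P_{U_t}e\|,\quad\xi_t=\|h_t\|/\Gamma_t,$$

where $P$ denotes orthogonal projection. If $\Gamma_t=0$, define $\xi_t$ by projecting a history-determined unit vector of $B_t^\perp$ onto $U_t$. Initially $\chi_0=0$ and $b_0=0$.

We have $\nabla f(x_{t+1})=\nabla f(x_t)-\eta g_t+\eta(1-\tau)a_te$. Since $g_t\in B_{t+1}\subseteq B_t+U_t$,

$$b_{t+1}=(1-\eta)g_t+\eta(1-\tau)a_tw_{t+1},\qquad\chi_{t+1}\le\chi_t+\zeta_t^2.\tag{6}$$

Let $Z$ be the squared length of the projection of a unit vector of $\mathbb R^n$ onto a random $q$-dimensional subspace, with $q<n$. By [2, Lemma 2.2], $(\beta\exp(1-\beta))^{q/2}$ bounds $\Pr(Z\le\beta q/n)$ for $\beta<1$, and it bounds $\Pr(Z\ge\beta q/n)$ for $\beta>1$.

Here $n_t=\dim B_t^\perp$ lies in $[d/2,d]$. Put $\nu=16\ell q/d$ and use $\beta=8\ell$ for the upper tails. Conditionally on the history, and for all $\beta>0$ in the last bound,

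$$\Pr(\xi_t^2>\nu)\le2^{-\ell},\qquad\Pr(\zeta_t^2>\nu)\le2^{-\ell},\qquad\Pr(\xi_t^2\le\beta q/d)\le(3\beta)^{q/2}.\tag{7}$$

Let $\mathcal E_t$ be the event that $\chi_j\le1/4$ for all $j\le t$ and $\xi_j^2,\zeta_j^2\le\nu$ for all $j<t$. These events decrease with $t$, and $\mathcal E_t$ is determined before $U_t$ is sampled.

**Step 1: bounds on $\mathcal E_t$.** We claim that, on $\mathcal E_t$ and for all $j<t$,

$$\max\Big\{C_j,\frac{|a_j|}{G_j}\Big\}\le\frac{2\nu}\eta\le\frac1{16},\qquad D_{j+1}\le\frac1{16},\qquad|G_{j+1}-G_j|\le\frac\eta4G_j.\tag{8}$$

The inequality $2\nu/\eta\le1/16$ follows from (3). At $j=0$, both quantities in the maximum are at most $\nu$.

Suppose the first bound holds at $j<t$. Smoothness gives $|G_{j+1}-G_j|\le\eta\|g_j\|\le\eta G_j/4$, so $G_{j+1}>0$. As $g_j\in B_{j+1}$, we have $|a_j|\le\sqrt{\chi_{j+1}}\|g_j\|$. Thus (6) and $\chi_{j+1}\le1/4$ give

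$$\|b_{j+1}\|\le(1-\tfrac{3\eta}4)\|g_j\|,\qquad|a_{j+1}|\le(1-\tfrac{3\eta}4)|a_j|+\zeta_{j+1}\|h_{j+1}\|.\tag{9}$$

Since $1-\frac{3\eta}4\le(1-\frac\eta2)(1-\frac\eta4)$, we get $D_{j+1}\le(1-\frac\eta2)C_j$. If $j+1<t$, both $C_{j+1}$ and $|a_{j+1}|/G_{j+1}$ are at most $(1-\frac\eta2)\frac{2\nu}\eta+\nu=\frac{2\nu}\eta$. This proves (8).

We also need a lower bound on $C_j$. Lemma 1 and (8) give, for $1\le j<t$,

$$D_j\ge(1-\eta)^2(1+\eta/4)^{-2}C_{j-1}\ge(1-\eta)^3C_{j-1}.$$

Moreover $C_j=D_j+(1-D_j)\xi_j^2\ge D_j+\xi_j^2/2$. Put $r=\lceil1/(6\eta)\rceil$. Unrolling, and using $(1-\eta)^{3i}\ge1/2$ for $1\le i<r$, we obtain

$$C_j\ge\frac14\sum_{i=0}^{r-1}\xi_{j-i}^2\qquad(r-1\le j<t).\tag{10}$$

**Step 2: good blocks are frequent.** Partition the iterations into consecutive blocks of length $m=r+k-1\le k+1/\eta$. Consider the block $t_1-m,\dots,t_1-1$, and put $j_0=t_1-k$. Call it *good* if

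$$\sum_{i=0}^{r-1}\xi_{j_0-i}^2\ge\frac{rq}{400d}\qquad\text{and}\qquad\sum_{j_0<j<t_1}\min\Big\{1,\frac{\nu^2}{\xi_j^2}\Big\}\le\frac1{32}.\tag{11}$$

Condition on everything before the block. By (7), each $\xi_j^2$ is below $q/(200d)$ with probability at most $1/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most half of the first $r$ indices. The first condition then holds.

For the second, put $\vartheta=3\nu^2d/q=768\ell^2q/d$. By (7), each summand has mean at most

$$\int_0^1\min\{1,(\vartheta/y)^{q/2}\}\,dy\le\begin{cases}2\sqrt\vartheta,&q\le2,\\3\vartheta,&q\ge3.\end{cases}$$

By (3), the whole sum has mean $O(\sqrt c)$, which we may take to be at most $1/128$. So the second condition also holds with probability at least $3/4$. Each block is therefore good with conditional probability at least $1/2$.

**Step 3: a good block resets the alignment.** Suppose that $\mathcal E_{t_1}$ holds and the block is good. We show that $\chi_{t_1}\le1/8$.

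Apply Gram–Schmidt, without normalization, to $g_{j_0},\dots,g_{t_1-1}$. Call the resulting vectors $y_j$. For the first one, (8), (10) and (11) give $y_{j_0}\neq0$ and

$$(e^\top\bar y_{j_0})^2=\frac{(a_{j_0}/G_{j_0})^2}{C_{j_0}}\le\frac{4\nu^2}{\eta^2}\cdot\frac{1600d}{rq}=O\Big(\frac{\ell^2q}{\eta d}\Big)=O(c).$$

For $j>j_0$, let $V=\operatorname{span}\{g_{j_0},\dots,g_{j-1}\}\subseteq B_j$ and $w'=w_j-P_Vw_j\in B_j$. By (6),

$$y_j=h_j+\eta(1-\tau)a_{j-1}w'.$$

The two terms are orthogonal. Hence (8) gives $\|y_j\|\ge\|h_j\|=\xi_j\Gamma_j\ge\xi_jG_{j-1}/2$, which is positive by (11). Also $e^\top w'=\|w'\|^2\le1/4$ and $\eta|a_{j-1}|\le2\nu G_{j-1}$. Therefore $|e^\top\bar y_j|\le\zeta_j+\nu/\xi_j$. Since this quantity is also at most one,

$$(e^\top\bar y_j)^2\le2\nu+2\min\{1,\nu^2/\xi_j^2\}.$$

The $\bar y_j$ form an orthonormal basis of $B_{t_1}$. Summing gives $\chi_{t_1}\le O(c)+2k\nu+1/16\le1/8$.

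**Step 4: $\Pr(\mathcal E_T)\ge1-3T2^{-\ell}$.** By (7) and Step 2, the following hold outside an event of probability $3T2^{-\ell}$:

- $\xi_j^2,\zeta_j^2\le\nu$ for all $j<T$;
- every run of $\ell$ consecutive blocks within $[0,T-1]$ contains a good block.

Assume both. The event $\mathcal E_0$ always holds. Suppose $\mathcal E_{t-1}$ holds, with $t\le T$. There is a time $t_1\le t-1$ with $t-t_1\le\ell m$ that is either $0$ or immediately follows a good block. By Step 3, $\chi_{t_1}\le1/8$. By (6) and (3),

$$\chi_t\le1/8+\ell m\nu\le1/8+16c\le1/4.$$

So $\mathcal E_t$ holds, completing the induction.

**Step 5: progress along $e$ is slow.** With $a_{-1}=0$, define

$$Y_t=e^\top x_t-(\tfrac43-\eta)|a_{t-1}|,\qquad W_t=\sqrt{2\Delta_t},\qquad\Psi_t=2\sqrt\tau\,Y_t-W_t.$$

Then $\Psi_0=\sqrt{2\delta_0}$, and always $\Psi_t\le2\sqrt{2\delta_t}\le2\Psi_0$.

Work on $\mathcal E_t$. By (9), or by $b_0=0$ when $t=0$,

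$$Y_{t+1}\ge e^\top x_t-\tfrac43|a_t|\ge Y_t-\tfrac43\zeta_t\|h_t\|.$$

Lemma 1 gives $W_t\ge\Gamma_t>0$ and $W_{t+1}\le W_t-\|h_t\|^2/(2W_t)$. Since $\mathbb E_t\|h_t\|^2=q\Gamma_t^2/n_t$ and $\mathbb E_t[\zeta_t^2]\le q/n_t$, Cauchy–Schwarz yields

$$\mathbb E_t[\Psi_{t+1}]-\Psi_t\ge\frac q{n_t}\Big(\frac{\Gamma_t^2}{2W_t}-\frac83\sqrt\tau\,\Gamma_t\Big)\ge-\frac{64}9\frac qd\,\tau W_t.\tag{12}$$

Suppose $\Psi_t>0$, so that $e^\top x_t>0$. If $\Gamma_t\ge\frac{16}3\sqrt\tau\,W_t$, the middle expression in (12) is nonnegative.

Otherwise $D_t\le1/16$ gives $G_t\le6\sqrt\tau\,W_t$. From $W_t^2\le2\delta_t\le\tau(e^\top x_t)^2+G_t^2$ we get $\sqrt\tau\,e^\top x_t\ge W_t-G_t$. By (8), $|a_{t-1}|\le G_t/12$. Using $\tau\le10^{-3}$, we conclude that $\Psi_t\ge W_t-2.01\,G_t\ge W_t/2$.

In both cases $\mathbb E_t[\Psi_{t+1}]\ge\lambda\Psi_t$, where $\lambda=1-15q\tau/d$. Thus the positive parts satisfy $\mathbb E_t[\Psi_{t+1}^+]\ge\lambda\Psi_t^+$ throughout $\mathcal E_t$. For $M_t=\mathbb E[\Psi_t^+1_{\mathcal E_t}]$, this gives

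$$M_{t+1}\ge\lambda M_t-2\Psi_0\Pr(\mathcal E_t\setminus\mathcal E_{t+1}).$$

By Step 4, $M_T\ge\Psi_0(\lambda^T-6T2^{-\ell})$. Since $M_T\le2\sqrt{2\mathbb E[\delta_T]}$, the theorem follows. $\square$

### B.3 Proof of Corollary 1

Suppose $T$ iterations suffice. Replacing $k$ by $\min\{k,T\}$ leaves the run unchanged and preserves (3), so assume $k\le T$. The run then makes at least $T(k+q)/2$ queries.

Suppose (3) holds. Apply Theorem 2 with $\tau=200\epsilon/R^2$. This instance is in $\mathcal P(L,R)$ and has $\delta_0=100\epsilon$. If $T\le dN/(6000q)$, the lower bound in that theorem is at least $1/4-1/8$. Then $\mathbb E[\delta_T]\ge\delta_0/64>\epsilon$, a contradiction. So $qT>dN/6000$.

Suppose (3) fails, and put $\rho=\hat L/L$. Then

$$(k+q)^2\rho^2\ge(k+q)(k+\rho)>cd/\ell^2.$$

Theorem 1(i) gives $T\ge\rho N/8$, so the run makes at least $\sqrt{cd}\,N/(16\ell)$ queries. $\square$

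## C Supplemental materials for Section 4

Write $X_t=x_t-x^*$. As in [1, Appendix C.2], symmetry gives $\mathbb E_t[P_{U_t}]=P_{B_t^\perp}/\omega$. Hence

$$\nabla f(x_t)=b_t+\omega\,\mathbb E_t[h_t],\qquad\mathbb E_t\|h_t\|^2=\|\nabla f(x_t)-b_t\|^2/\omega.\tag{13}$$

### C.1 Proof of Lemma 2

By (1) and $\|g_t\|\le\|\nabla f(x_t)\|$, we have $\delta_t\le\nabla f(x_t)^\top X_t-\|g_t\|^2/(2\hat L)$. With (13), this gives

$$\mathbb E[\delta_t]\le\frac{\hat L}2\,\mathbb E\big[\|X_t\|^2-\|X_{t+1}\|^2\big]+(\omega-1)\,\mathbb E[h_t^\top X_t].\tag{14}$$

Define

$$S_T=\sum_{t=0}^T(t+1)\mathbb E[\delta_t],\qquad Q_T=\sum_{t=0}^T(t+1)^2\|h_t\|^2,\qquad\mu=4\omega\Lambda.$$

The first condition in (4) gives

$$\mathbb E[Q_T]=\sum_{t=0}^T(2t+1)\sum_{i=t}^T\mathbb E\|h_i\|^2\le4\Lambda S_T.\tag{15}$$

The second condition and $h_t\perp B_t$ give $h_t^\top X_t=h_t^\top X_0-h_t^\top s_t/\mu$. Expanding the square also gives $\|s_{T+1}\|^2=Q_T+2\sum_{t\le T}(t+1)h_t^\top s_t$. Therefore

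$$\sum_{t=0}^T(t+1)h_t^\top X_t=s_{T+1}^\top X_0-\frac{\|s_{T+1}\|^2}{2\mu}+\frac{Q_T}{2\mu}\le\frac{\mu R^2}2+\frac{Q_T}{2\mu}.$$

Multiply (14) by $t+1$ and sum. The distance terms contribute at most $\hat L(T+1)R^2/2$. By (15), the other terms contribute at most $2\omega^2\Lambda R^2+S_T/2$. Hence

$$S_T\le\hat L(T+1)R^2+4\omega^2\Lambda R^2.\tag{16}$$

Monotonicity gives $S_T\ge\frac12(T+1)(T+2)\mathbb E[\delta_T]$, which proves (5). $\square$

### C.2 Proofs of Theorems 3 and 5

**Theorem 3.** By (2), $\|h_i\|^2\le2\hat L(\delta_i-\delta_{i+1})$. So the first condition in (4) always holds with $\Lambda=\hat L$. For CPRGF-1 we have $p_t=s_t+4\omega\hat L(x_t-x_0)$, which gives the second.

For CPRGF-3, the second condition holds for every $\Lambda$. Lemma 1 gives $\sum_{i\ge t}\|h_i\|^2\le2L\Delta_t\le2L\delta_t$, so we may take $\Lambda=L$. $\square$

**Theorem 5.** (i) If an epoch starts with error $\delta$, its sublevel set has squared radius at most $2\delta/\tau$. By Theorem 3, the conditional expected error at its end is at most

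$$\Big(\frac{4\hat L}{\tau K}+\frac{16\omega^2L}{\tau K^2}\Big)\delta\le\frac\delta2.$$

Iterating and using monotonicity proves the claim.

(ii) The argument for $\Lambda=L$ is unchanged. Since $\|b_i\|^2\ge D\|\nabla f(x_i)\|^2$, (13) and (2) give

$$\mathbb E\|h_i\|^2\le\frac{1-D}{\omega D}\,\mathbb E\|b_i\|^2\le\frac{1-D}{\omega D}\,2\hat L\,\mathbb E[\delta_i-\delta_{i+1}].$$

So (4) also holds with $\Lambda=\frac{1-D}{\omega D}\hat L$. Finally, with $\omega'=(d-1)/q\ge\omega$,

$$\omega^2\Lambda\le\frac{\hat L\,\omega'(1-D)}{\max\{D,(1-D)/\omega'\}}\le\frac2\theta.\qquad\square$$

### C.3 Proof of Theorem 4

Rescale so that $\hat L=R=1$. In CPRGF-3 we have $h_t\perp s_t$, so $\|s_t\|^2=Q_{t-1}$. For $t\ge T_*$, (5), (15) and (16) with $\Lambda=L$ give

$$\mathbb E[\delta_t]\le10/t,\qquad\omega^2\,\mathbb E\|s_t\|^2\le20\,T_*t.\tag{17}$$

Let $t_0=\lceil T_*^{1/3}T^{2/3}\rceil\ge T_*$. If $t_0>T/2$, then $(T_*/T)^{1/3}>1/4$ and (17) proves the theorem. So assume $n:=T-t_0\ge T/2$.

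**One-step inequalities.** Let $g'$ be the projection of $\nabla f(x_{t+1})$ onto $B_t+U_t$, which contains $B_{t+1}$. Since $L\le1$, (1) gives

$$\delta_t-\delta_{t+1}\ge g'^\top g_t+\tfrac12\|g_t-g'\|^2=\tfrac12\|g_t\|^2+\tfrac12\|g'\|^2\ge\tfrac12\|b_t\|^2+\tfrac12\|b_{t+1}\|^2.$$

Define

$$F_t=\mathbb E\big[\delta_t+\tfrac12\|b_t\|^2\big],\quad V_t=\mathbb E\|X_t\|^2,\quad\beta_t=\mathbb E[b_t^\top X_t],\quad\sigma_t=\mathbb E[h_t^\top X_t].$$

The preceding inequality, convexity, (13) and the update rule give, for every real $\lambda$,

$$\begin{aligned}F_{t+1}&\le\mathbb E[\delta_t]\le\beta_t+\omega\sigma_t,\\F_{t+1}-F_t&\le-\mathbb E\|b_t\|^2\le-2\lambda\beta_t+\lambda^2V_t,\\V_{t+1}-V_t&=-2\beta_t-2\sigma_t+\mathbb E\|g_t\|^2.\end{aligned}\tag{18}$$

**The potential.** We use weights modelled on those of [4]. For $t_0\le t\le T$, put

$$u_t=\frac{t-t_0}{2n-(t-t_0)},\qquad\Phi_t=2nu_tF_t+\frac{1-u_t^2}2V_t.$$

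Then $u_t$ increases from $0$ to $1$, and

$$\alpha_t:=2n(u_{t+1}-u_t)=(1+u_t)(1+u_{t+1})\le4.$$

The increment of the potential is

$$\Phi_{t+1}-\Phi_t=\alpha_tF_{t+1}+2nu_t(F_{t+1}-F_t)-\frac{u_{t+1}^2-u_t^2}2V_t+\frac{1-u_{t+1}^2}2(V_{t+1}-V_t).$$

Insert (18) with $\lambda=(1+u_t)/(2n)$. In the resulting upper bound:

- the coefficient of $V_t$ is $\frac1{2n}\big[u_t(1+u_t)^2-\alpha_t(u_t+u_{t+1})/2\big]\le0$;
- the coefficient of $\beta_t$ is $(u_{t+1}-u_t)(1+2u_t+u_{t+1})\in[0,8/n]$;
- the coefficient of $\sigma_t$ is $\omega\gamma_t$, where $\gamma_t=\alpha_t-(1-u_{t+1}^2)/\omega\in[0,4]$.

Since $\Phi_{t_0}\le1/2$, summing over $t_0\le t<T$ yields

$$2n\,\mathbb E[\delta_T]\le\frac12+\frac8n\sum|\beta_t|+\frac12\sum\mathbb E\|g_t\|^2+\omega\sum\gamma_t\sigma_t.\tag{19}$$

**The error terms.** By (2) and (17), $\sum\mathbb E\|g_t\|^2\le20/t_0$. Since $\beta_t^2\le\mathbb E\|g_t\|^2$ and $n\ge t_0$, Cauchy–Schwarz gives $\frac8n\sum|\beta_t|=O(1/t_0)$.

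For the last term, put $\Sigma_t=\omega\,\mathbb E[s_t^\top X_0]$ and $\psi_t=\gamma_t/(t+1)$. Because $h_t\perp x_t-x_0$,

$$\omega\gamma_t\sigma_t=\psi_t(\Sigma_{t+1}-\Sigma_t).$$

By (17), $|\Sigma_t|\le\sqrt{20T_*t}$. The increments of $\gamma_t$ are $O(1/n)$ and $n\ge t/2$, so $\psi_t=O(1/t)$ and $|\psi_t-\psi_{t-1}|=O(1/t^2)$. Summation by parts gives

$$\omega\sum\gamma_t\sigma_t=\psi_{T-1}\Sigma_T-\psi_{t_0}\Sigma_{t_0}+\sum_{t_0<t<T}(\psi_{t-1}-\psi_t)\Sigma_t=O\big(\sqrt{T_*/t_0}\big).$$

Substituting in (19) and using $1/n\le(1+2t_0/T)/T$, we obtain

$$\mathbb E[\delta_T]\le\frac1{4T}\Big(1+O\big(t_0/T+\sqrt{T_*/t_0}\big)\Big)=\frac1{4T}\Big(1+O\big((T_*/T)^{1/3}\big)\Big).\qquad\square$$
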